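# The Capacity of Single Server Private Information Retrieval with Multiple Private Linear Combinations as Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants one of $K$ messages held by a single server. It knows $T$ linear combinations, with random generic coefficients, of $M$ messages that include the desired one. The demand and the support must both stay private. For $T=1$ the capacity was found by Heidarzadeh et al. and by Lu and Jafar, who asked how it depends on the amount of side information. For all $1\le T<M\le K$, we show that the supremum of the capacity over finite fields is
$$\max\left\{\frac{T+1}{K},\ \frac{T}{K-M+T}\right\}.$$
This is a case of a linear programming formula that allows different supports, of different and even hidden sizes, when the sizes satisfy a non-degeneracy condition and the server cannot rule out nested supports. The capacity is approached with zero error and perfect privacy over all large fields, including prime fields. Nonlinear coding can be essential: for fixed $T\ge2$, large $M$, much larger $K$ and large fields, schemes linear over the base field reach only about $2/K$. For $T\le M/2$, no side information of the same size about the $M$ messages, chosen before the demand, improves the rate by a factor above $2+1/T$. Finally, for $T=1$ we find the supremum capacity when only a fraction $\alpha$ of the combination is stored, in all three settings of Lu and Jafar.

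## I. Introduction

Private information retrieval (PIR) lets a user obtain a message from a database without revealing its index [1]. Its capacity is the largest number of desired symbols per downloaded symbol [2]. With a single server and no side information, the user must download all $K$ messages. Kadhe et al. [3] showed that side information unknown to the server lowers this cost. How much download does a given amount of side information save?

Heidarzadeh, Kazemi and Sprintson [4] introduced PIR with private coded side information (PIR-PCSI). The user knows one linear combination of the messages in a set $\mathcal S$ of size $M$, and must hide both $\mathcal S$ and the demand $\theta$. When $\theta\notin\mathcal S$ (PIR-PCSI-I), the supremum of the capacity over fields is $1/(K-M)$. This is also the capacity with all $M$ messages known, so further combinations of them are useless. When $\theta\in\mathcal S$ (PIR-PCSI-II), Lu and Jafar [5] completed the results of [4] and obtained $\max\{2/K,1/(K-M+1)\}$. They also treated a demand that is uniform over all messages (PIR-PCSI).

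Lu and Jafar left open the tradeoff between the size of the side information and the efficiency of retrieval. They pointed to users with several combinations, and to users who store only a fraction $\alpha$ of one. We find the supremum capacity for both. For $T$ combinations of $M$ messages that include the demand, it is
$$\max\left\{\frac{T+1}{K},\ \frac{T}{K-M+T}\right\}. \tag{1}$$
This formula, and the supremum capacities quoted above, are values of one linear program. Table I lists the results.

**Table I. Summary of results.**

| Side information | Rate | Theorem |
|---|---|---|
| Combinations with sizes satisfying (2), nested supports possible | $1/D^*$, a linear program | 1 |
| $T$ combinations of $M>T$ messages, each containing the demand | Formula (1) | 2 |
| Common support, linear schemes, fixed $T\ge2$, $K\gg M\gg1$, large fields | About $2/K$ | 3 |
| Any function of $M$ messages, of size $T\le M/2$, chosen before the demand | At most $(2T+1)/(K-M+T)$ | 4 |
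| A fraction $\alpha$ of one combination | Exact in all three settings | 5 |

To see the idea, take $K=5$, $M=4$ and $T=2$. The server forms three random combinations of the five messages. Their span contains two independent combinations supported on any given four messages. The user arranges that, on its own support, these agree with its side information except in the coefficient of $W_\theta$. The differences are $\mu_1W_\theta$ and $\mu_2W_\theta$, with random $\mu_1,\mu_2$. The server now sends only *half* of each of its three combinations. The user learns half of $\mu_1W_\theta$ and half of $\mu_2W_\theta$, which together determine $W_\theta$. The download is $3/2$ messages, against $2$ when $T=1$.

The difficulty is to define a half that survives the linear operations needed by every possible user, in a field that may have no proper subfield. We use quantizers whose cells are nearly invariant under a prescribed finite set of multipliers. The general scheme applies a random invertible matrix to the messages and quantizes its $K$ outputs at increasing resolutions. These resolutions are exactly the variables that appear in the converse.

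Several ingredients come from earlier work.

- Embedding a modified copy of the side information in an MDS code is due to [4]. Interference alignment was brought to this problem in [5].
- Nearly invariant sets built from monomials underlie asymptotic and real interference alignment [6], [7], and were used for storage repair in [8].
- Con and Tamo [9] used arithmetic progressions for nonlinear repair over prime fields.
- The cost $K/(T+1)$ appears in the generic linear computation broadcast problem of Yao and Jafar [10], over extension fields of growing degree. There the users have independent dense coefficients and no privacy constraint. Here the possible users may be made dependent, which gives the second term of (1).

Section II states the problem and Section III the results. Sections IV–VIII contain the proofs, and Section IX concludes.

*Notation:* $[n]=\{1,\dots,n\}$, $[0]=\emptyset$, $(x)^+=\max\{x,0\}$ and $W_{\mathcal B}=(W_k)_{k\in\mathcal B}$. Entropies are in $q$-ary units. The symbol $o(1)$ refers to $q\to\infty$ through the prime powers, with the other parameters fixed.

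## II. Problem Statement

### A. Capacity with Multiple Linear Combinations

The server stores independent uniform messages $W_1,\dots,W_K\in\mathbb F_q^L$. The user has a *state* $\sigma=(\theta,\mathcal S_0,\mathcal S_1,\dots,\mathcal S_T)$, where $T\ge0$, the supports $\mathcal S_t$ are subsets of $[K]$, and
$$\theta\in[K]\setminus\mathcal S_0,\qquad \theta\in\mathcal S_t\ \text{ for } t\in[T].$$
The set $\mathcal S_0$ may be empty. The *profile* of $\sigma$ is $(M_0;M_1,\dots,M_T)$, where $M_t=|\mathcal S_t|$. We assume throughout that
$$M_1\le\dots\le M_T,\qquad M_t\ge M_0+t+1\ \text{ for } t\in[T]. \tag{2}$$
The state is drawn from a known prior, and is *feasible* if it has positive probability. The profile, including $T$, may vary with the state.

The user knows a matrix $\Lambda=(\lambda_{tk})$ and the combinations
$$Y_t=\sum_{k\in\mathcal S_t}\lambda_{tk}W_k,\qquad 0\le t\le T.$$
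Row $t$ of $\Lambda$ is zero outside $\mathcal S_t$, which leaves $n_\sigma=\sum_{t=0}^TM_t$ free entries. Call $\Lambda$ *generic* if every minor that is not identically zero in the free entries is nonzero. Given $\sigma$, the matrix $\Lambda$ is uniform over the generic matrices. For one combination, this means i.i.d. nonzero coefficients, as in [4], [5].

We consider only those $q$ for which generic matrices exist. By the Schwartz–Zippel lemma, they form a $1-o(1)$ fraction of the $q^{n_\sigma}$ candidates.

The user sends a random query $Q$, with $(\sigma,\Lambda,Q)$ independent of the messages. The answer $\Delta$ is a function of $(Q,W_{[K]})$ with values in an alphabet $\mathcal A_Q$. We require
$$\text{[Privacy]}\quad I(\sigma;Q)=0,$$
$$\text{[Correctness]}\quad H(W_\theta\mid\Delta,Y_0,\dots,Y_T,\sigma,\Lambda,Q)=0.$$
As in [4], [5], the coefficients need not be private. The download is $D=\mathbb E\log_q|\mathcal A_Q|$ and the rate is $L/D$. The capacity $C(q)$ is the supremum of the rates over all $L$ and all schemes, and $C^{\sup}=\sup_qC(q)$.

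A state is *nested* if $\mathcal S_0\subseteq\mathcal S_1\subseteq\dots\subseteq\mathcal S_T$. A prior *admits nesting* if, for every profile that occurs, all nested states with that profile are feasible. Two examples have $\mathcal S_0=\emptyset$ and fixed $1\le T<M\le K$:

1. **Common support:** $\mathcal S_1=\dots=\mathcal S_T=\mathcal S$ is a uniform $M$-set, and $\theta$ is uniform in $\mathcal S$.
2. **Independent supports:** $\theta$ is uniform, and $\mathcal S_1,\dots,\mathcal S_T$ are independent uniform $M$-sets containing $\theta$.

In the first example, $T\ge M$ would let the user decode without a query.

### B. Linear Schemes

A scheme is *linear* if, for each query, $\Delta$ is an $\mathbb F_q$-linear function of the $KL$ message symbols. Let $C^{\rm lin}(q)$ be the supremum of the rates of linear schemes over all $L$.

### C. Storage Constrained Side Information

Consider one combination $Y$ on a uniform $M$-set $\mathcal S$. The demand is uniform in $[K]\setminus\mathcal S$, in $\mathcal S$, or in $[K]$, for PIR-PCSI-I, PIR-PCSI-II and PIR-PCSI respectively. Following [5], the user keeps only $\overline Y=f_{\mathcal S,\Lambda}(Y)$, which has entropy at most $\alpha L$ for each $(\mathcal S,\Lambda)$. The function $f_{\mathcal S,\Lambda}$ does not depend on $\theta$. Let $\overline C(\alpha)$ be the supremum of the resulting rates over all fields, functions and schemes.

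## III. Main Results

### A. Multiple Linear Combinations

For each profile define
$$d_0=M_0+1,\qquad d_t=\min_{t\le s\le T}(M_s-s+t)\ \text{ for }t\in[T]. \tag{3}$$
By (2), $d_0<d_1<\dots<d_T$. Also, $d_t\le M_t$ for $t\ge1$. Let
$$D^*=\min\Big\{\sum_{j=1}^Ke_j:\ 0\le e_1\le\dots\le e_K,\ \ \sum_{t=0}^Te_{d_t}\ge1\text{ for every profile that occurs}\Big\}. \tag{4}$$

**Theorem 1.** *For every prior on states satisfying (2), $\liminf_{q\to\infty}C(q)\ge1/D^*$. If the prior admits nesting, then*
$$C^{\sup}=\lim_{q\to\infty}C(q)=1/D^*.$$

The proof is in Section IV. PIR-PCSI-I gives the constraint $e_{M+1}\ge1$, PIR-PCSI-II gives $e_1+e_M\ge1$, and PIR-PCSI with $2\le M<K$ gives both. Their known supremum capacities follow.

**Theorem 2.** *Under (2), in each of the following cases $C^{\sup}=\lim_{q\to\infty}C(q)$ has the stated value.*

*(a) If the prior admits nesting and has a single profile, the value is*
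$$\max_{0\le t\le T}\frac{T-t+1}{K-d_t+1}.$$

*(b) For a common support or for independent supports, the value is (1).*

*(c) Suppose that the prior is invariant under relabeling the messages, that $\mathcal S_0=\emptyset$, and that $T\ge1$ is fixed. If some feasible state has $|\bigcup_t\mathcal S_t|\le T+K/(T+1)$, the value is $(T+1)/K$.*

The proof is in Section V. The first term of (1) attains the maximum exactly when $K\ge(T+1)(M-T)$. Part (c) does not require nesting. It says that, for a large database, neither the sizes nor the overlaps of the supports matter.

### B. Linear Schemes and Arbitrary Side Information

**Theorem 3.** *For a common support and $T\ge2$, $\liminf_{q\to\infty}C^{\rm lin}(q)\ge2/K$. For every $\epsilon>0$ there is an $M^*(T,\epsilon)$ such that, whenever $K\ge M\ge M^*(T,\epsilon)$,*
$$\limsup_{q\to\infty}C^{\rm lin}(q)\le\frac{2+\epsilon}{K-M+1}.$$

The proof is in Section VI. Thus $C(q)/C^{\rm lin}(q)$ can be arbitrarily close to $(T+1)/2$. Over a prime field there is no subfield to work over, and every additive scheme is linear. Nonlinear schemes are therefore better there by an unbounded factor.

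The next result shows that random linear combinations are nearly the best use of the user's storage.

**Theorem 4.** *In the common support model, let $T\le M/2$. Replace $\Lambda$ by any private randomness $U$ that is independent of $\theta$ given $\mathcal S$. Replace the combinations by any $Z=f_{\mathcal S,U}(W_{\mathcal S})$ with at most $q^{TL}$ values. Then every private and correct scheme has rate at most*
$$\frac{2T+1}{K-M+T},$$
*which is at most $2+1/T$ times (1).*

The proof is in Section VII.

### C. A Fraction of One Combination

**Theorem 5.** *For $0\le\alpha\le1$,*
$$\begin{aligned}
1/\overline C_{\text{PCSI-I}}(\alpha)&=K-M\alpha, &&1\le M<K,\\
1/\overline C_{\text{PCSI-II}}(\alpha)&=K-K\min\{\alpha,\tfrac12\}-(2M-2-K)^+(\alpha-\tfrac12)^+, &&2\le M\le K,\\
1/\overline C_{\text{PCSI}}(\alpha)&=K-M\alpha+(2\alpha-1)^+, &&2\le M\le K.
\end{aligned}$$

The proof is in Section VIII. For $M\ge3$ the last expression is strictly decreasing in $\alpha$, so no side information is redundant in PIR-PCSI. This settles the range $3\le M\le(K+2)/2$ left open in [5].

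## IV. Proof of Theorem 1

### A. Converse

Given a scheme, average over the permutations $\pi$ of $[K]$ to define
$$e_j=\frac1{L\,K!}\sum_\pi I\big(W_{\pi(j)};\Delta\mid W_{\pi([j-1])},Q\big). \tag{5}$$
Each summand equals $L-H(W_{\pi(j)}\mid\Delta,W_{\pi([j-1])},Q)$. Conditioning reduces entropy, and the chain rule gives $L\sum_je_j=H(\Delta\mid Q)$. Hence
$$0\le e_1\le\dots\le e_K\le1,\qquad \sum_je_j\le D/L. \tag{6}$$

We use privacy in the following way. Given $Q$, the pair $(W_{[K]},\Delta)$ is independent of $(\sigma,\Lambda)$. Moreover, $Q$ has the same law in every feasible state. So take any entropy involving only messages and $\Delta$, conditioned on a realization of $(\sigma,\Lambda,Q)$. Averaging it over $(\Lambda,Q)$, with $\sigma$ fixed, gives the same entropy conditioned on $Q$ alone.

**Lemma 1.** *Let $v_0<v_1<\dots<v_T$. Let $\sigma$ be a state with $\mathcal S_0=[v_0-1]$ and $\theta=v_0$, all of whose relabelings are feasible. Suppose that, for every generic $\Lambda$ and every $t\in[T]$, some combination of rows $1,\dots,T$ has its last nonzero entry in position $v_t$. Then $\sum_{t=0}^Te_{v_t}\ge1$.*

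*Proof.* Condition on $\sigma$ and on a realization of $(\Lambda,Q)$. Let $Y'_t$ be the corresponding combination of $Y_1,\dots,Y_T$. Since $Y_0$ is a function of $W_{\mathcal S_0}$, correctness gives
$$\begin{aligned}
TL&\ge H(Y_{[T]}\mid\Delta,W_{\mathcal S_0})=H(W_\theta,Y_{[T]}\mid\Delta,W_{\mathcal S_0})\\
&\ge H(W_{v_0}\mid\Delta,W_{[v_0-1]})+\sum_{t=1}^TH(Y'_t\mid\Delta,W_{[v_0]},Y'_{[t-1]})\\
&\ge\sum_{t=0}^TH(W_{v_t}\mid\Delta,W_{[v_t-1]}).
\end{aligned}$$
For the last step, $W_{[v_t-1]}$ determines $W_{[v_0]}$ and $Y'_{[t-1]}$. Given $W_{[v_t-1]}$, the variables $Y'_t$ and $W_{v_t}$ determine each other.

Averaging over $(\Lambda,Q)$, and then over the relabelings of $\sigma$, gives $T\ge\sum_{t=0}^T(1-e_{v_t})$. $\square$

Now fix a profile that occurs, and take the nested state with $\mathcal S_t=[M_t]$ and $\theta=d_0$. For $t\in[T]$, choose $s\ge t$ with $d_t=M_s-s+t$. Rows $t,\dots,s$ and columns $d_t,\dots,M_s$ of $\Lambda$ form a square matrix. Its diagonal entries are free, because (3) gives $d_t+i\le M_{t+i}$. It is therefore invertible for generic $\Lambda$.

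Some combination of these rows equals $(1,0,\dots,0)$ on these columns. The rows vanish beyond column $M_s$, so its last nonzero entry is in position $d_t$. Lemma 1 shows that $(e_j)$ is feasible in (4). By (6), $D/L\ge D^*$ for every $q$.

### B. Achievability

The first lemma supplies the quantizers.

**Lemma 2.** *Fix $K$, $N$, $\epsilon>0$ and $0\le e_1\le\dots\le e_K\le1$. For all large $q$ and every $E\subseteq\mathbb F_q$ with $|E|\le N$, there are maps $\varphi_j$ on $\mathbb F_q$ and sets $V_j\subseteq\mathbb F_q$, $j\in[K]$, such that:*

1. *$\varphi_j$ takes at most $q^{e_j+\epsilon}$ values, $0\in V_j$, and $|V_j|\le q^{1-e_j}$.*
2. *If $\varphi_i(x_i)=\varphi_i(x_i')$ for all $i$, then $\sum_{i=j}^Ka_i(x_i-x'_i)\in V_j$ for all $j$ and all $a_j,\dots,a_K\in E$.*

*Proof.* Consider the integer polynomials in $|E|$ variables with degree at most $\ell$ and coefficients at most $(2K)^\ell$ in absolute value. Let $A_\ell\subseteq\mathbb F_q$ be the set of their values at the tuple of elements of $E$. Any sum of at most $K$ terms $a(b-b')$, with $a\in E$ and $b,b'\in A_\ell$, lies in $A_{\ell+1}$.

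Put $\eta=\epsilon/2$. We have
$$2\le|A_\ell|\le\big(2(2K)^\ell+1\big)^{(\ell+1)^N},$$
so $\log|A_\ell|$ grows at most polynomially in $\ell$. Hence $|A_{\ell+1}|\le|A_\ell|^{1+\eta}$ for some $\ell$ bounded in terms of $K,N,\eta$. Write $A=A_\ell$, $A'=A_{\ell+1}$ and $n=|A|$. Then $n\le n_0$ for a constant $n_0$ independent of $q$ and $E$.

Let $k_j\ge0$ be the largest integer with $n^{(1+\eta)k_j}\le q^{1-e_j}$. For $\gamma_1,\dots,\gamma_{k_1}\in\mathbb F_q$, set
$$B_j=\gamma_1A+\dots+\gamma_{k_j}A,\qquad V_j=\gamma_1A'+\dots+\gamma_{k_j}A',$$
where an empty sum is $\{0\}$. Then $|V_j|\le q^{1-e_j}$, and $B_1\supseteq\dots\supseteq B_K$ because $0\in A$.

Choose the $\gamma_h$ independently and uniformly. Two distinct tuples in $A^{k_j}$ give the same element of $B_j$ with probability $1/q$. A given tuple therefore collides with another with probability at most $n^{k_j}/q=o(1)$. By Markov's inequality, we can fix the $\gamma_h$ so that, for every $j$,
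$$|B_j|\ge n^{k_j}/2\ge q^{1-e_j-\eta}/(2n_0).$$

If $m>(q/|B_j|)\ln q$, then $m$ random translates of $B_j$ leave fewer than one point of $\mathbb F_q$ uncovered in expectation. So for large $q$, at most $q^{e_j+\epsilon}$ translates cover $\mathbb F_q$. Let $\varphi_j(x)$ be the index of the first translate containing $x$.

If $\varphi_i(x_i)=\varphi_i(x_i')$ and $i\ge j$, then $x_i-x_i'\in B_j-B_j$. In the sum $\sum_{i\ge j}a_i(x_i-x'_i)$, the collected coefficient of each $\gamma_h$ lies in $A'$. This proves the second property. $\square$

The second lemma lets us generate the query first and the coefficients afterwards. It also removes small failure probabilities without any loss of privacy.

**Lemma 3.** *Suppose that for each large $q$ we have a random query $\tilde Q$ with its answer function. Suppose also that for each feasible $\sigma$ we have a random matrix $\tilde\Lambda_\sigma$, zero outside the supports of $\sigma$, and an event $\mathcal E_\sigma$, such that:*

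*(i) $\Pr(\mathcal E_\sigma)=1-o(1)$;*

*(ii) $\Pr(\tilde\Lambda_\sigma=\Lambda,\ \mathcal E_\sigma)\le(1+\delta)q^{-n_\sigma}$ for all $\Lambda$, where $0\le\delta=o(1)$;*

*(iii) on $\mathcal E_\sigma$, the answer to $\tilde Q$ and the combinations given by $\tilde\Lambda_\sigma$ determine $W_\theta$.*

*Then there is a private and correct scheme that sends a possible value of $\tilde Q$ with probability $1-o(1)$, and otherwise downloads all messages.*

*Proof.* By (ii) and the Schwartz–Zippel lemma, we may shrink $\mathcal E_\sigma$ so that $\tilde\Lambda_\sigma$ is generic on it, while keeping (i). Let
$$p(Q)=\min_\sigma\Pr(\tilde Q=Q,\ \mathcal E_\sigma).$$
The number of states does not depend on $q$, so $\sum_Qp(Q)\ge1-\sum_\sigma\Pr(\mathcal E_\sigma^c)=1-o(1)$.

A user holding $(\sigma,\Lambda)$ sends each $Q$ having $p(Q)>0$ with probability
$$\frac{p(Q)\,\Pr(\tilde\Lambda_\sigma=\Lambda\mid\tilde Q=Q,\ \mathcal E_\sigma)}{(1+\delta)\Pr(\Lambda\mid\sigma)}.$$
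These numbers sum to at most $1$, by (ii) and $\Pr(\Lambda\mid\sigma)\ge q^{-n_\sigma}$. With the remaining probability the user requests everything.

Averaging over $\Lambda$ shows that $Q$ is sent with probability $p(Q)/(1+\delta)$ in every state. The scheme is therefore private. It is correct by (iii). $\square$

We now construct the scheme, with $L=1$. Take an optimal solution of (4) and $0<\epsilon<1$, and replace each $e_j$ by $\min\{1,e_j+\epsilon\}$. Then $\sum_je_j\le D^*+K\epsilon$, and each profile satisfies
$$e_{d_0}=1\ \text{ if }T=0,\qquad \sum_{t=0}^Te_{d_t}\ge1+\epsilon\ \text{ if }T\ge1. \tag{7}$$
Indeed, when $T\ge1$, either every term increased by $\epsilon$, or one term equals $1$ and another is at least $\epsilon$.

**The query.** Choose $G$ uniformly among the $K\times K$ matrices whose minors are all nonzero. Let $\mathcal H_j$ be the span of rows $j,\dots,K$ of $G$, and let $\mathcal H_{K+1}=\{0\}$. For every set $\mathcal B\subseteq[K]$,
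$$\dim\{c\in\mathcal H_j:\ c\text{ vanishes outside }\mathcal B\}=(|\mathcal B|-j+1)^+. \tag{8}$$
For *every* feasible state $\sigma$, form a matrix $C_\sigma$ with rows $c_0,\dots,c_T$. Given $G$, the rows are drawn independently, and $c_t$ is uniform among the vectors of $\mathcal H_{d_t}$ that vanish outside $\mathcal S_t\cup\{\theta\}$. The query is $\tilde Q=(G,(C_\sigma)_\sigma)$.

**The answer.** Let $E$ be the set of all entries of the matrices $C_\sigma G^{-1}$. Its size is bounded independently of $q$. Fix $\varphi_j$ and $V_j$ from Lemma 2, as functions of $E$. The server computes $X=G(W_1,\dots,W_K)^{\mathsf T}$ and returns
$$\Delta=\big(\varphi_1(X_1),\dots,\varphi_K(X_K)\big).$$
This costs at most $D^*+2K\epsilon$ symbols.

**The coefficients.** Let $\mu_1,\dots,\mu_T$ be uniform in $\mathbb F_q$, independent of each other and of $\tilde Q$. Obtain $\tilde\Lambda_\sigma$ from $C_\sigma$ by replacing column $\theta$ with
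$$(0,\ c_{1\theta}+\mu_1,\ \dots,\ c_{T\theta}+\mu_T)^{\mathsf T}.$$
Let $\mathcal E_\sigma$ be the event that both of the following hold:

- (a) $c_t\notin\mathcal H_{d_t+1}$ for $0\le t\le T$.
- (b) No $u\ne0$ satisfies both $c_{0\theta}u\in V_{d_0}$ and $-\mu_tu\in V_{d_t}$ for all $t\in[T]$.

We check the conditions of Lemma 3.

*Condition (i).* Since $|\mathcal S_t\cup\{\theta\}|\ge d_t$, (8) shows that (a) fails with probability at most $(T+1)/q$. Under (a), $c_0\neq0$. By (8), no nonzero vector of $\mathcal H_{d_0}$ is supported on $\mathcal S_0$, so $c_{0\theta}\ne0$. Given such a query, a union bound over $u$ shows that (b) fails with probability at most
$$(|V_{d_0}|-1)\prod_{t=1}^T\frac{|V_{d_t}|}{q}.$$
By (7), this is zero if $T=0$ and at most $q^{-\epsilon}$ otherwise.

*Condition (ii).* Under (a), $C_\sigma$ has rank $T+1$, because the $d_t$ are distinct. Fix a matrix $C$ of that rank with the prescribed zeros. Its row $t$ lies in $\mathcal H_{d_t}$ exactly when row $t$ of $CG^{-1}$ starts with $d_t-1$ zeros.

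If $G$ were uniform over all invertible matrices, $CG^{-1}$ would be uniform over the matrices of rank $T+1$. All these zeros would then occur with probability at most $(1+o(1))q^{-\sum_t(d_t-1)}$. Our $G$ is conditioned on an event of probability $1-o(1)$, so the same bound holds. With (8), this gives
$$\Pr(C_\sigma=C)\le(1+o(1))\,q^{-\sum_t(d_t-1)}\,q^{-\sum_t(|\mathcal S_t\cup\{\theta\}|-d_t+1)}=(1+o(1))\,q^{-n_\sigma-1}.$$
A given $\Lambda$ agrees outside column $\theta$ with $q^{T+1}$ matrices $C$. For each of them, the required value of $(\mu_1,\dots,\mu_T)$ has probability $q^{-T}$. Multiplying gives (ii).

*Condition (iii).* Let $z\in\mathbb F_q^K$ be the difference of two databases that give the same answer and the same side information. Lemma 2 gives
$$c_tz=\sum_{j\ge d_t}(C_\sigma G^{-1})_{tj}\,(Gz)_j\in V_{d_t}.$$
On the other hand, $\tilde\Lambda_\sigma z=0$ gives $c_0z=c_{0\theta}z_\theta$ and $c_tz=-\mu_tz_\theta$ for $t\in[T]$. By (b), $z_\theta=0$.

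Lemma 3 now yields a private and correct scheme with $D\le D^*+2K\epsilon+o(1)$. Since $\epsilon$ is arbitrary, Theorem 1 follows. $\square$

**Remark 1.** The converse remains valid if the user knows $W_{\mathcal S_0}$ outright. Also, the limit in Theorem 1 is unchanged if the coefficients are i.i.d. uniform nonzero elements. They are then generic except with probability $o(1)$, which changes Lemma 1 by $o(1)$. In Lemma 3, a user with a non-generic matrix downloads everything.

## V. Proof of Theorem 2

(a) Write $e_j=\sum_{i\le j}\beta_i$ with $\beta_i\ge0$. Program (4) minimizes $\sum_i\beta_i(K-i+1)$ subject to the single constraint
$$\sum_i\beta_i\,|\{t:d_t\ge i\}|\ge1.$$
Some optimal solution has only one nonzero $\beta_i$, and it is best to take $i=d_t$ for some $t$. This gives the formula.

(b) Here $d_0=1$ and $d_t=M-T+t$. The term $t=0$ in (a) is $(T+1)/K$. Among the other terms, $t=1$ gives the maximum, $T/(K-M+T)$.

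(c) The choice $e_j=1/(T+1)$ is feasible in (4), so Theorem 1 gives achievability.

For the converse, take the stated state and put $N=|\bigcup_t\mathcal S_t|$. By (2), the sets $\mathcal S_t\setminus\{\theta\}$, $t\in[T]$, have distinct representatives. Relabel so that $\theta=1$, the union is $[N]$, and the representative of $\mathcal S_t$ is $N-T+t$. Rows $1,\dots,T$ of $\Lambda$ are then invertible on these $T$ columns. Lemma 1 applies with $v_0=1$ and $v_t=N-T+t$. The calculation in (b) gives
$$\frac DL\ge\min\Big\{\frac K{T+1},\ \frac{K-N+T}{T}\Big\}=\frac K{T+1}.\qquad\square$$

## VI. Proof of Theorem 3

### A. Converse

We need a known bound on multiplicities, of Waldschmidt–Skoda type. The Appendix proves it by the Frobenius argument of Hochster and Huneke [11].

**Lemma 4.** *Suppose that a nonzero $F\in\mathbb F_q[x_1,\dots,x_T]$ of degree at most $\rho$ vanishes to order at least $m\ge1$ at each point of $\mathcal Z\subseteq\mathbb F_q^T$. Then some nonzero polynomial of degree at most $T\rho/m$ vanishes on $\mathcal Z$.*

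Fix an integer $k\ge T$, and let $b=\binom{k+T}{T}$ and $M>b+1$. Write $\lambda_i\in\mathbb F_q^T$ for the column of coefficients of $W_i$. Call $\Lambda$ *good* if no nonzero polynomial of degree at most $k$ vanishes at $\lambda_i$ for $b$ different indices $i\in\mathcal S$.

The determinant that evaluates the $b$ monomials of degree at most $k$ at $b$ variable points is a nonzero polynomial, since the terms of its expansion are distinct monomials. By the Schwartz–Zippel lemma, $\Lambda$ is good with probability $1-o(1)$. This bound does not depend on $L$ or on the scheme.

Fix a linear scheme and a realization of $(\theta,\mathcal S,\Lambda,Q)$. A linear function that is determined by other linear functions is a linear function of them. So there are a matrix $R$ and $L\times L$ matrices $P_t$ with $W_\theta=R\Delta+\sum_tP_tY_t$. With $P(x)=\sum_tx_tP_t$, this reads
$$R\Delta=\big(I_L-P(\lambda_\theta)\big)W_\theta-\sum_{i\in\mathcal S\setminus\{\theta\}}P(\lambda_i)W_i.$$
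For each $i\in\mathcal S$, the rank of the coefficient of $W_i$ is at most $I(W_i;\Delta\mid W_{\mathcal S\setminus\{i\}})$. Put $\rho=\operatorname{rank}P(\lambda_\theta)$, and note that $\operatorname{rank}(I_L-P(\lambda_\theta))\ge L-\rho$. Averaging, and using privacy and (5), we obtain
$$\mathbb E\rho\ge(1-e_M)L,\qquad \mathbb E\,\frac1{M-1}\sum_{i\in\mathcal S\setminus\{\theta\}}\operatorname{rank}P(\lambda_i)\le e_ML. \tag{9}$$

Suppose that $\rho>0$. Let $F(x)$ be a $\rho\times\rho$ minor of $P(x)$ that is nonzero at $\lambda_\theta$. It vanishes at $\lambda_i$ to order at least $\rho-\operatorname{rank}P(\lambda_i)$, because constant row operations make at least that many rows vanish there.

Consider the columns with $\rho-\operatorname{rank}P(\lambda_i)>T\rho/(k+1)$. By Lemma 4, a nonzero polynomial of degree less than $k+1$ vanishes on all of them. If $\Lambda$ is good, there are fewer than $b$ such columns, and hence
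$$\frac1{M-1}\sum_{i\in\mathcal S\setminus\{\theta\}}\operatorname{rank}P(\lambda_i)\ge\eta\rho,\qquad \eta=\Big(1-\frac T{k+1}\Big)\Big(1-\frac b{M-1}\Big).$$
This also holds when $\rho=0$.

Since $\rho\le L$, (9) gives $e_M\ge\eta(1-e_M)-o(1)$. By (6),
$$\frac DL\ge(K-M+1)e_M\ge\frac{K-M+1}{1+1/\eta}-o(1).$$
Choose $k$, and then $M^*$, large enough that $1/\eta\le1+\epsilon$.

### B. Achievability

Take $L=2$. The query consists of independent uniform row vectors $b_1,\dots,b_K\in\mathbb F_q^2$, and the answer is $(b_kW_k)_{k\in[K]}$. For $i\in\mathcal S\setminus\{\theta\}$, set $(\tilde\lambda_{1i},\tilde\lambda_{2i})=b_i$. Draw all other free entries independently and uniformly. Then $\tilde\Lambda_\sigma$ is uniform over its $q^{n_\sigma}$ possible values.

The first symbol of $Y_1$ plus the second symbol of $Y_2$ equals
$$(\tilde\lambda_{1\theta},\tilde\lambda_{2\theta})W_\theta+\sum_{i\in\mathcal S\setminus\{\theta\}}b_iW_i.$$
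The user therefore decodes whenever $(\tilde\lambda_{1\theta},\tilde\lambda_{2\theta})$ and $b_\theta$ are linearly independent, which has probability $1-o(1)$. Lemma 3 gives a linear scheme of rate $2/K-o(1)$. $\square$

## VII. Proof of Theorem 4

The argument adapts the cut-set bound for regenerating codes [12]. Define $e_j$ by (5), so that (6) still holds. Put $E_j=e_{M-j+1}+\dots+e_M$.

Fix $\mathcal S$ and an ordering $i_1,\dots,i_M$ of it. For $j\in[2T]$, take $\theta=i_{M-j+1}$ and $\mathcal B=\{i_1,\dots,i_{M-j}\}$. Conditioned on this state and on $(U,Q)$, correctness gives
$$L=I(W_\theta;Z,\Delta\mid W_{\mathcal B})\le I(W_\theta;Z\mid W_{\mathcal B})+I(W_{\mathcal S};\Delta\mid W_{\mathcal B}),$$
because $Z$ is a function of $W_{\mathcal S}$.

Average over $(U,Q)$ and sum over $j\in[2T]$. The law of $U$ given $\mathcal S$ does not depend on $\theta$, so by the chain rule the first terms sum to at most $TL$. After a further average over $\mathcal S$ and its orderings, the $j$-th second term is $E_jL$. Thus
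$$\sum_{j=1}^{2T}E_j\ge T.$$
Since $E_j\le je_M$ and $E_j\le E_M$, it follows that $e_M\ge1/(2T+1)$ and $E_M\ge1/2$. By (6),
$$\frac DL\ge(K-M)e_M+E_M\ge\frac{K-M+T}{2T+1}.\qquad\square$$

## VIII. Proof of Theorem 5

### A. Converse

For each realization of $(\sigma,\Lambda,Q)$, correctness gives $H(W_\theta\mid\Delta)\le H(\overline Y)\le\alpha L$. Hence $e_1\ge1-\alpha$.

Lemma 1 still applies, because $\overline Y$ is a function of $Y$. It gives $e_{M+1}=1$ if demands outside the support are feasible. It gives $e_1+e_M\ge1$ if demands inside the support are feasible. By (6), $D/L$ is at least
$$\begin{aligned}
&Me_1+K-M &&\text{for PIR-PCSI-I},\\
&(M-1)e_1+(K-M+1)\max\{e_1,1-e_1\} &&\text{for PIR-PCSI-II},\\
&(M-1)e_1+\max\{e_1,1-e_1\}+K-M &&\text{for PIR-PCSI}.
\end{aligned}$$
The first and third expressions are minimized at $e_1=1-\alpha$. The second is minimized at $e_1=1-\alpha$ or, when allowed, at $e_1=1/2$. These values give the stated bounds.

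### B. Achievability

Time sharing between known schemes is not automatically private, because the same coefficients enter both queries. We instead use a single query. It combines the Reed–Solomon construction of [4] with subfield coordinates, as in [5], [13].

The case $\alpha=0$ is trivial. By monotonicity of $\overline C$ and continuity of the formulas, it suffices to treat $\alpha=a/n$ with integers $0<a<n$. Put $b=n-a$. Take a prime power $r\ge K$, and set $q=r^n$ and $L=1$.

Let $\mathbb F_q=\mathbb F_r(\xi)$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_r$. The coordinates
$$\langle x\rangle_j=\operatorname{Tr}(\xi^jx),\qquad 0\le j<n,$$
are $\mathbb F_r$-linear and determine $x$. They satisfy $\langle\xi^bx\rangle_j=\langle x\rangle_{j+b}$ for $j<a$. The user stores $\langle Y\rangle_j$ for $j<a$, where $Y=\sum_{i\in\mathcal S}\lambda_iW_i$.

Fix distinct $\omega_1,\dots,\omega_K\in\mathbb F_r$. The query is a vector $v\in(\mathbb F_q^\times)^K$. With $X_k=v_kW_k$, the server returns
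$$\sum_k\omega_k^i\langle X_k\rangle_j,\qquad 0\le j<n,\quad 0\le i<h_j,$$
for integers $h_j$ fixed in advance. The user thus learns coordinate $j$ of $\sum_kp(\omega_k)X_k$ for every $p\in\mathbb F_r[x]$ of degree less than $h_j$.

Set $h_j=K$ for $j<b$. This reveals the first $b$ coordinates of every $X_k$. The remaining coordinates of $X_\theta$ are obtained as follows.

*Demand in the support.* Require $h_j\ge K-M+1$ for $j<a$. Let $p(x)=\prod_{k\notin\mathcal S}(x-\omega_k)$, and set
$$v_i=\frac{\lambda_i}{p(\omega_i)}\ \text{ for }i\in\mathcal S\setminus\{\theta\},\qquad v_\theta=\frac{\lambda_\theta}{(1+\xi^b)p(\omega_\theta)}.$$
Here $1+\xi^b\ne0$, because $0<b<n$. Then
$$Y-\sum_kp(\omega_k)X_k=\xi^bp(\omega_\theta)X_\theta.$$
The user knows the first $a$ coordinates of the left side. They give the last $a$ coordinates of $X_\theta$.

*Demand outside the support.* Require $h_j\ge K-M$ for $j\ge b$. Let $p(x)=\prod_{k\notin\mathcal S\cup\{\theta\}}(x-\omega_k)$, and set $v_i=\lambda_i/(\xi^bp(\omega_i))$ for $i\in\mathcal S$. The stored symbols are now the last $a$ coordinates of $\sum_{i\in\mathcal S}p(\omega_i)X_i$. Subtracting them from those of $\sum_kp(\omega_k)X_k$, and dividing by $p(\omega_\theta)$, gives the last $a$ coordinates of $X_\theta$.

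In both cases, the $v_k$ with $k\notin\mathcal S$ are drawn independently and uniformly from $\mathbb F_q^\times$. The query is then uniform in every state, so the scheme is private.

With the smallest $h_j$ that each setting allows, the download $\sum_jh_j/n$ equals
$$\begin{aligned}
&K-M\alpha &&\text{for PIR-PCSI-I},\\
&K(1-\alpha)+(2\alpha-1)^+(K-M+1) &&\text{for PIR-PCSI-II},\\
&K-M\alpha+(2\alpha-1)^+ &&\text{for PIR-PCSI}.
\end{aligned}$$
These match the converse, except for PIR-PCSI-II with $\alpha>1/2$ and $K>2M-2$. There the scheme for $\alpha=1/2$ gives the required download $K/2$. $\square$

## IX. Conclusion

When the support sizes satisfy (2) and nested supports cannot be ruled out, the supremum capacity with several private linear combinations is given by a linear program in $K$ variables. A random change of basis followed by quantization approaches it over all large fields. For one combination, the whole tradeoff between storage and download is also determined.

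Three questions remain open. The first is the capacity when the server knows how the supports overlap and the database is too small for Theorem 2(c). The second is the exact storage constrained capacity for $T\ge2$. The third is how large the field and the query must be to come close to (1). Our construction uses very large fields and queries, and we have not tried to reduce them.

## Appendix

### Proof of Lemma 4

Let $n$ be a power of $q$, and let $s=\lceil Tn/m\rceil$. Write
$$F^s=\sum_{a\in\{0,\dots,n-1\}^T}x^a\,g_a(x_1^n,\dots,x_T^n).$$
At each $z\in\mathcal Z$, the polynomial $F^s$ vanishes to order at least $Tn$. It therefore lies in the ideal generated by the polynomials $(x_i-z_i)^n=x_i^n-z_i$, $i\in[T]$.

Modulo this ideal, $F^s$ equals $\sum_ax^ag_a(z)$, and the monomials $x^a$ form a basis of the quotient. So every $g_a$ vanishes on $\mathcal Z$.

Some $g_a$ is nonzero, and its degree is at most $s\rho/n\le T\rho/m+\rho/n$. Degrees are integers, so for large $n$ this degree is at most $T\rho/m$. $\square$
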